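\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\1{\bm{1}}

\title{Sharp Limits for Compressive Search\\ of an Intermittent Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malloy and Nowak removed a factor of $\log\log n$ from the SNR requirement of compressive binary search by reallocating its $m$ measurements. We show that no procedure can avoid this factor when the non-zero entry, of unknown amplitude $\mu$, is present only during an unknown set $S$ of the measurements. Suppose that $n^{\alpha}\le m=o(n)$ for a fixed $\alpha>0$, and that $S$ is chosen in advance with $|S|\ge\log^5 m$. For a fixed error probability $\delta$, the minimax requirement on the SNR $|S|\mu^2/n$ is asymptotic to $2(1-\delta)\log\log n$ when $S$ is an interval, and to $\log(1/\delta)\log^2 m$ when $S$ is arbitrary.
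\end{abstract}

\section{Introduction}
\emph{Compressive binary search} (CBS), introduced by Davenport and Arias-Castro \cite{DA}, locates the only non-zero entry of a vector in $\mathbb{R}^n$. If that entry has index $j$ and takes the value $\mu_i$ at time $i$, the observations are
\begin{equation}\label{model}
y_i=\mu_i\,a_{i,j}+z_i,\qquad i=1,\dots,m.
\end{equation}
The sensing vectors $\bm a_i=(a_{i,1},\dots,a_{i,n})$ have unit norm and are chosen adaptively, and the $z_i$ are independent $\mathcal N(0,1)$ variables. Let $\P_e$ be the probability that the returned index $\hat\jmath$ differs from $j$.

For a constant amplitude $\mu_i=\mu>0$, the guarantee in \cite{DA} needs $m\mu^2/n$ of order $\log\log n$. Malloy and Nowak changed the number of measurements given to each step. By Theorem~1 of \cite{MN}, if $n$ is a power of two and $m\ge2\log_2 n$, their version has $\P_e\le\delta$ whenever
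\begin{equation}\label{MN}
\frac{m\mu^2}{n}\ge16\log\Big(1+\frac1{2\delta}\Big).
\end{equation}
Their algorithm, which is what we mean by CBS below, does not use the value of $\mu$.

Condition (\ref{MN}) involves only the total energy of the signal, but the allocation relies on knowing when that energy arrives. Suppose that $\mu_i=\mu$ for $i$ in a set $S$ and $\mu_i=0$ otherwise. If $S$ is known, (\ref{MN}) applies with $|S|$ in place of $m$. Can the guarantee be strengthened so that one procedure meets it, up to a constant, for all $S$?

We show that it cannot, and we find the loss with its sharp constant when $n^\alpha\le m=o(n)$ and $|S|\ge\log^5m$. If $S$ is an unknown interval, the factor $\log\log n$ is necessary for every adaptive procedure. If $S$ is arbitrary, the factor is $\log^2m$. Explicit algorithms attain both lower bounds.

\section{Main Results}
Throughout, $\alpha>0$ is fixed and
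\begin{equation}\label{regime}
n\to\infty,\qquad m\ge n^{\alpha},\qquad m/n\to0 .
\end{equation}
Logarithms without a base are natural, and $\Phi$ is the standard normal distribution function. We write
\[
L=\log m,\qquad \ell=\log\log m ,
\]
so that $\log n\le L/\alpha$ and $\ell\sim\log\log n$.

Procedures may be randomized. They know $n$ and $m$, but not $j$, $\mu$ or $S$, which are fixed before sensing begins. Call $(j,\mu,S)$ \emph{admissible at SNR $\rho$} if $\mu>0$ and
\[
|S|\ge L^5,\qquad |S|\mu^2/n\ge\rho .
\]
Let $P_{\rm all}(\rho)$ be the infimum over procedures of the supremum of $\P_e$ over admissible triples. Define $P_{\rm int}(\rho)$ in the same way, with $S$ restricted to intervals.

The algorithm for intervals is given in Fig.~\ref{fig1}. It interleaves about $\log_2m$ copies of CBS, one for each dyadic duration. Each copy receives a share of order $1/L$ of the measurements, so it can afford to search only about $n/L$ indices. These are selected from non-adaptive measurements shared by all the copies. Placing $j$ among the top $n/L$ indices takes an SNR of about $2\log L=2\ell$. The first theorem shows that this cost cannot be avoided.

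\begin{figure}[h]\small
\fbox{\parbox{3.3in}{\underline{\bf Interleaved CBS}\\[3pt]
parameter: a power of two $h\ge8$\\
$K:=\lfloor\log_2m\rfloor$;\ \ $n_1:=$ the power of two in $[\frac n{K\ell},\frac{2n}{K\ell})$\\[3pt]
Divide time into frames of length $hK$. In each frame, reserve one measurement for each \emph{track} $k=1,\dots,K$. The others are \emph{background} measurements, whose sensing vectors have independent uniform entries $\pm n^{-1/2}$.\\[3pt]
Track $k$ groups the frames into \emph{epochs} of $2^k$ frames. It is idle if $2^{k-1}<2\log_2n$. Otherwise, in each complete epoch:\\[3pt]
1) shortlist: for each $u\le2h$ such that $u$ earlier epochs exist, take the $n_1$ indices $j'$ with the largest $\sum_i a_{i,j'}y_i$, summed over the background measurements of the last $u$ epochs. Pad the union to size $2hn_1$.\\
2) search: run CBS on the shortlist with the first $2^{k-1}$ reserved measurements, obtaining a candidate.\\
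3) score: measure that coordinate alone $2^{k-1}$ times. Its score is the sum of the results divided by $2^{(k-1)/2}$.\\[3pt]
output: the candidate with the largest score overall}}
\caption{Search when $S$ is an unknown interval.}
\label{fig1}
\end{figure}

\begin{thm}\label{t1}
Assume (\ref{regime}) and fix $c>0$. Then
\[
P_{\rm int}(c\log\log m)\to\max\{1-c/2,\,0\}.
\]
If $c>2$, then more precisely
\[
P_{\rm int}(c\log\log m)=(\log m)^{-(\sqrt{c/2}-1)^2+o(1)} .
\]
\end{thm}

\begin{proof}
\emph{Lower bound.} Fix a procedure and let the location $J$ be uniform on $\{1,\dots,n\}$. Let $\P_0$ be the law under which $y_i=z_i$ for all $i$. Under $\P_0$ the run of the procedure is independent of $J$, so
\begin{equation}\label{null}
\E_0[n\,a_{i,J}^2]=1,\qquad \P_0(\hat\jmath=J)=1/n .
\end{equation}
By the \emph{past} at time $i$ we mean $J$, the random seed of the procedure, and $y_1,\dots,y_{i-1}$.

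We first find an interval on which, under $\P_0$, the procedure rarely increases its attention to $J$. For an interval $I$ put
\[
f(I)=\frac n{|I|}\sum_{i\in I}a_{i,J}^2 .
\]
Fix $1<b<b'$ and let $\phi(u)=\max\{b'-u,0\}^2$. Let $\Psi_k\in[0,b'^2]$ be the average of $\E_0\phi(f(I))$ over the dyadic intervals $I\subseteq\{1,\dots,2^K\}$ of length $2^k$, where $K=\lfloor\log_2m\rfloor$.

A dyadic interval of length $2^{k+1}$ has a left half $I^-$ and a right half $I^+$. Write $U=f(I^-)$ and $V=f(I^+)$. Then $\Psi_k-\Psi_{k+1}$ is the average, over these pairs, of
\[
\E_0\Big[\frac{\phi(U)+\phi(V)}2-\phi\Big(\frac{U+V}2\Big)\Big].
\]
The bracket is non-negative by convexity. If $U\le b$ and $V>b'$, then $\phi(V)=0$ and $\phi(\frac{U+V}2)\le\phi(U)/4$, so the bracket is at least $(b'-b)^2/4$.

For large $m$, at least $L$ values of $k$ satisfy $L^5\le2^k<2^K$. The corresponding differences $\Psi_k-\Psi_{k+1}$ sum to at most $b'^2$. Hence some pair with $|I^+|\ge L^5$ satisfies
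\begin{equation}\label{flat}
\P_0(U\le b,\ V>b')\le\frac{4b'^2}{(b'-b)^2L}.
\end{equation}
Fix this pair. Take $S=I^+$ and $\mu^2=c\ell n/|S|$, and let $\P$ be the resulting law. Define
\[
G=\{U\le b\},\qquad B=\{V>b'\}\cup\{\hat\jmath=J\}.
\]
Markov's inequality gives $\P_0(G)\ge1-1/b$. By (\ref{null}) and (\ref{flat}), $\P_0(B\mid G)\le p:=C/L$ for a constant $C=C(b,b')$.

We now change measure. Put $\lambda^2=b'c\ell$. Set $d_i=\mu a_{i,J}$ if $i\in S$ and $\sum_{i'\in S,\,i'\le i}\mu^2a_{i',J}^2\le\lambda^2$, and set $d_i=0$ for all other $i\le m$. Append an independent standard normal variable $y_{m+1}$, and define
\[
d_{m+1}=\Big(\lambda^2-\sum_{i\le m}d_i^2\Big)^{1/2},\qquad
W=\frac1\lambda\sum_{i=1}^{m+1}d_iy_i .
\]
Each $d_i$ is determined by the past, the $d_i^2$ sum to $\lambda^2$, and $G$ is determined before $S$ begins. Successive conditioning therefore gives $\E_0[e^{tW}\mid G]=e^{t^2/2}$ for all real $t$. Thus $W$ is standard normal under $\P_0(\cdot\mid G)$.

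On $\{V\le b'\}$ we have $d_i=\mu a_{i,J}$ for every $i\in S$. On that event $d\P/d\P_0=\exp\sum_{i\le m}(d_iy_i-d_i^2/2)$. The corresponding factor for $y_{m+1}$ has conditional mean one, so
\[
\P(\hat\jmath\ne J)\ge\P(G\setminus B)
=\E_0\big[\1_{G\setminus B}\,e^{\lambda W-\lambda^2/2}\big].
\]
Among subsets of $G$ with conditional probability at least $1-p$, the last integral is smallest for $G\cap\{W\le\Phi^{-1}(1-p)\}$. Consequently
\begin{equation}\label{lb1}
P_{\rm int}(c\ell)\ge\Big(1-\frac1b\Big)\,
\Phi\Big(\Phi^{-1}(1-p)-\sqrt{b'c\ell}\Big).
\end{equation}
Here $\Phi^{-1}(1-p)\sim\sqrt{2\ell}$. If $c<2$, take $b'<2/c$. The right side of (\ref{lb1}) then tends to $1-1/b$, and we let $b\uparrow2/c$. If $c>2$, the right side is $L^{-(\sqrt{b'c/2}-1)^2+o(1)}$, and we let $b'\downarrow1$.

\emph{Upper bound.} First let $c>2$. Run the algorithm of Fig.~\ref{fig1} with a large fixed $h$. Call a probability \emph{negligible} if it decays faster than every power of $L$. All estimates below are uniform over admissible triples.

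Let $w=|S|$, and choose $k$ with $h^2K2^k\le w<2h^2K2^k$. Since $L^5\le w\le m$, track $k$ exists and is not idle. Its epochs have length in $(w/2h,\,w/h]$. Let $u+1\le2h$ be the number of them contained in $S$. The first $u$ of these cover at least $(1-3/h)w$ time steps, so they contain $N\ge(1-4/h)w$ background measurements. We follow the three steps of the algorithm in the last of these epochs.

Let $\bm y,\bm z\in\mathbb R^N$ be the observations and the noise in those $N$ measurements. Put $\theta=\mu/\sqrt n$ and $C_{j'}=\sqrt n\sum_ia_{i,j'}y_i$, summed over the same measurements. Define $\tau>0$ by $e^{-\tau^2/2}=n_1/(2n)$, so that $\tau\sim\sqrt{2\ell}$.

Given $\bm y$, the variables $C_{j'}$ with $j'\ne j$ are independent. By Hoeffding's inequality, each reaches $\tau\|\bm y\|$ with probability at most $n_1/(2n)$. By Chebyshev's inequality, fewer than $n_1$ of them do so, except with probability at most $2/n_1$. Gaussian concentration gives
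\[
\|\bm y\|\le\sqrt N\theta+\|\bm z\|\le\sqrt N(\theta+1+1/h),
\]
except with probability at most $e^{-N/(2h^2)}$. Finally, $C_j/\sqrt N$ has law $\mathcal N(\sqrt N\theta,1)$. Up to a negligible term, the shortlist therefore misses $j$ with probability at most
\begin{multline}\label{miss}
\Phi\big((1+\tfrac1h)\tau-(\sqrt N-\tau)\theta\big)\\
\le\Phi\Big(\big[(1+\tfrac1h)\sqrt2-\sqrt{(1-\tfrac4h)c}+o(1)\big]\sqrt\ell\Big),
\end{multline}
where we used $\tau=o(\sqrt N)$ and $N\theta^2\ge(1-4/h)c\ell$.

If $j$ is on the shortlist, CBS operates at SNR
\[
\frac{2^{k-1}\mu^2}{2hn_1}\ge\frac{w\mu^2}{4h^2K}\cdot\frac{K\ell}{4hn}
\ge\frac{c\ell^2}{16h^3}.
\]
By (\ref{MN}) it fails with negligible probability. If it succeeds, the score is normal with variance one and mean at least $(c\ell n/(4h^2K))^{1/2}$. This score exceeds $2\sqrt L$ except with negligible probability.

Every score of a wrong candidate is a normalized sum of noise variables at predetermined times. There are at most $m$ such sums, so all are below $2\sqrt L$ except with probability at most $me^{-2L}=1/m$.

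Thus $\P_e$ is at most (\ref{miss}) plus a negligible term. Since $h$ is arbitrarily large, $P_{\rm int}(c\ell)\le L^{-(\sqrt{c/2}-1)^2+o(1)}$.

If $c\le2$, fix $0<\beta<c/2$ and run the algorithm on a uniformly random set of $\lceil\beta n\rceil$ indices. This set contains $j$ with probability at least $\beta$. When it does, the smaller problem has SNR at least $(c/\beta-o(1))\ell$, with $c/\beta>2$. Hence $\P_e\le1-\beta+o(1)$, and we let $\beta\uparrow c/2$.
\end{proof}

When $S$ is scattered, evidence can no longer be accumulated over a window. If the signal is present in a small random fraction $q$ of the measurements, the proof below shows that a measurement is essentially useless unless its own SNR reaches about $2\log(1/q)$. The size of sensing entry that achieves this depends on the unknown $q$, so the sensing energy has to be divided among all sizes.

The algorithm of Fig.~\ref{fig2} makes this division with a single heavy-tailed vector, permuted at random. It collects suspicious indices in a list and identifies $j$ within the list by group tests.

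\begin{figure}[h]\small
\fbox{\parbox{3.3in}{\underline{\bf Probe and Test}\\[3pt]
parameter: $\eta\in(0,1/4)$\\
ranks: $r_0:=n/m^{1+\eta}$,\ \ $\mathcal R:=\{r\in\mathbb Z: r_0\le r\le n/L^4\}$\\
thresholds: $t_r:=2\log(r/r_0)$,\ \ $Z:=\sum_{r\in\mathcal R}t_r/r$\\
profile: $v_r:=\sqrt{t_r/(Zr)}$ on $\mathcal R$, and $v_r:=0$ elsewhere\\
list: initially empty, with positions $1,\dots,n_2$, where $n_2$ is the power of two in $[n/L^{3/2},\,2n/L^{3/2})$\\[3pt]
At each time $i$, independently, probe with probability $1-\eta$ and test otherwise.\\[3pt]
1) probe: rank the $n$ indices uniformly at random and give the index of rank $r$ the sensing entry $v_r$. \emph{Flag} that index if $r\in\mathcal R$ and $y_i^2\ge t_r$. Append newly flagged indices to the list while there is room.\\
2) test: draw $s$ uniformly from $\{0,\dots,\log_2n_2-1\}$, then a uniformly random set $A_i$ of $2^s$ positions. Sense with the normalized indicator of the indices now at those positions, discarding the measurement if there are none. The test is \emph{positive} if $|y_i|>2\sqrt L$.\\[3pt]
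output: a listed index whose position lies in $A_i$ for every positive test (any index if there is none)}}
\caption{Search when $S$ is arbitrary.}
\label{fig2}
\end{figure}

\begin{thm}\label{t2}
Assume (\ref{regime}) and fix $c>0$. Then
\[
P_{\rm all}(c\log^2m)\to e^{-c}.
\]
Moreover, for fixed $\eta$ the algorithm of Fig.~\ref{fig2} satisfies
\begin{equation}\label{ub2}
\P_e\le\exp\Big(-c\,\frac{(1-\eta)^2}{(1+\eta)^4}\Big)+o(1)
\end{equation}
uniformly over $j$ and over all real sequences $\mu_1,\dots,\mu_m$ in (\ref{model}), fixed in advance, such that
\begin{equation}\label{energy}
\sum_{i=1}^m\min\{\mu_i^2,\ n/L^2\}\ge c\,nL^2 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Lower bound.} Fix a procedure and $\eta\in(0,1/4)$, and keep $J$ and $\P_0$ as in (\ref{null}). Put $\rho=(1+\eta)cL^2$. For $q\in[m^{-1+\eta},m^{-\eta}]$, place each time in $S$ independently with probability $q$, and set $\mu^2=\rho n/(qm)$. Since $qm\ge m^\eta$, the resulting triple is admissible at SNR $cL^2$ with probability $1-o(1)$, uniformly in $q$. It suffices to bound the average error for one value of $q$.

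Write $\theta_i=\mu a_{i,J}$. Call time $i$ \emph{strong} if $\theta_i^2>2(1-\eta)\log(1/q)$, that is, if
\[
n\,a_{i,J}^2>b(q):=\frac{2(1-\eta)m}{\rho}\,q\log\frac1q .
\]
Let $N_q$ be the number of strong times.

We first choose $q$ so that few strong times are likely to lie in $S$. The law $\P_0$ does not depend on $q$, and $b$ is positive and increasing on our range. Integrating over that range and using (\ref{null}),
\[
\int\E_0[N_q]\,b'(q)\,dq\le\sum_{i=1}^m\E_0[n\,a_{i,J}^2]=m .
\]
On the other hand, the substitution $u=\log(1/q)$ gives
\begin{align*}
\int\frac{b'(q)}q\,dq&=\frac{2(1-\eta)m}\rho\int_{\eta L}^{(1-\eta)L}(u-1)\,du\\
&=\frac{(1-\eta)(1-2\eta)(L^2-2L)\,m}{\rho}.
\end{align*}
Comparing the two displays, we can fix $q$ with
\begin{equation}\label{goodq}
q\,\E_0[N_q]\le c_\eta+o(1),\qquad c_\eta:=\frac{(1+\eta)c}{(1-\eta)(1-2\eta)} .
\end{equation}

Next we show that the remaining times carry almost no information. Let $\mathbb Q$ be the law under which, given the past, $y_i$ is $\mathcal N(0,1)$ at strong times and $(1-q)\mathcal N(0,1)+q\mathcal N(\theta_i,1)$ at other times. Let $\kappa(\theta_i)$ be the Kullback--Leibler divergence of $\mathcal N(0,1)$ relative to this mixture. With $z$ standard normal, $\Lambda=e^{\theta z-\theta^2/2}$ and $X=q(\Lambda-1)$, we have $\E X=0$ and $X\ge-q\ge-1/2$. Therefore
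\[
\kappa(\theta)=\E[X-\log(1+X)]\le\E\min\{|X|,X^2\}.
\]
If $\theta^2\le1$, this is at most $q^2(e^{\theta^2}-1)\le2q^2\theta^2$. If $1<\theta^2\le2(1-\eta)\log(1/q)$, it is at most
\begin{align*}
\E|X|^{1+\eta}&\le q^{1+\eta}\big(1+\E\Lambda^{1+\eta}\big)\\
&\le2q^{1+\eta}e^{\eta(1+\eta)\theta^2/2}\le2q^{1+\eta^3}.
\end{align*}
In both cases $\kappa(\theta)\le2q^{1+\eta^3}\theta^2$. The chain rule and (\ref{null}) give
\[
D(\P_0\,\|\,\mathbb Q)\le2q^{1+\eta^3}\frac{m\mu^2}n=2\rho q^{\eta^3}\le2\rho\,m^{-\eta^4}\to0 .
\]
By Pinsker's inequality, $\P_0$ and $\mathbb Q$ are within $o(1)$ in total variation, as joint laws of $J$, the seed and the observations.

Finally, restrict the true law to the event that no strong time lies in $S$, and sum over $S$. The result has density $(1-q)^{N_q}$ with respect to $\mathbb Q$. The average error is therefore at least
\begin{align*}
\E_{\mathbb Q}\big[(1-q)^{N_q}\1\{\hat\jmath\ne J\}\big]
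&\ge\E_0\big[(1-q)^{N_q}\big]-\tfrac1n-o(1)\\
&\ge(1-q)^{\E_0N_q}-o(1)\\
&\ge e^{-c_\eta}-o(1),
\end{align*}
by Jensen's inequality, (\ref{goodq}) and $q\to0$. Letting $\eta\downarrow0$ proves the lower bound.

\emph{Upper bound.} For large $m$, every triple admissible at SNR $cL^2$ satisfies (\ref{energy}), because $|S|\,n/L^2\ge nL^3$. As $\eta$ is arbitrary, it is enough to prove (\ref{ub2}).

Put $g_i=\min\{\mu_i^2,n/L^2\}$. Let $T$ be the first time at which $\sum_{i\le T}g_i\ge(1-\eta)cnL^2$. For large $m$,
\begin{equation}\label{split}
\sum_{i\le T}g_i\le cnL^2,\qquad \sum_{i>T}g_i\ge\tfrac12\eta cnL^2 .
\end{equation}
The function $r\mapsto t_r/r$ is unimodal, and it is at most $4L$ on $[1,n]$. Hence, for large $m$,
\[
Z\le\int_{r_0}^n\frac{t_r}r\,dr+4L=(1+\eta)^2L^2+4L\le(1+\eta)^3L^2 .
\]
The algorithm can fail in three ways.

\emph{(a) The index $j$ is not flagged by time $T$.} Suppose that time $i$ is a probe and that the rank $r$ of $j$ satisfies
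\[
r_0m^{\eta/2}\le r\le\frac{g_i}{(1+\eta)^4L^2}.
\]
Then $r\in\mathcal R$, $t_r\ge\eta L$ and $\mu_i^2v_r^2\ge(1+\eta)t_r$. So $j$ is flagged with probability $1-o(1)$, uniformly in $i$ and $r$. The number of such ranks is at least $g_i/((1+\eta)^4L^2)-r_0m^{\eta/2}-1$. The probabilities of flagging $j$ at times $1,\dots,T$ thus sum to at least
\[
(1-\eta-o(1))\Big[\frac{(1-\eta)c}{(1+\eta)^4}-m^{-\eta/2}-\frac mn\Big].
\]
Probes do not depend on earlier observations, so these events are independent. The probability that none occurs is at most the right side of (\ref{ub2}).

\emph{(b) The list fills up by time $T$.} Let $\theta_i=\mu_ia_{i,j}$ in a probe. Since $\E\theta_i^2=\mu_i^2/n$, and $\theta_i=0$ unless the rank of $j$ lies in $\mathcal R$,
\[
\P(|\theta_i|>1)\le\min\{\mu_i^2,|\mathcal R|\}/n\le g_i/n .
\]
A probe raises at most $n/L^4$ flags. By (\ref{split}), the probes up to time $T$ with $|\theta_i|>1$ raise at most $cn/L^2$ flags in expectation.

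Given a ranking with $|\theta_i|\le1$, the index of rank $r\in\mathcal R$ is flagged with probability at most
\[
\P(|z_i|\ge\sqrt{t_r}-1)\le e^{-t_r/2+\sqrt{t_r}}\le\frac{r_0}r\,e^{2\sqrt L}.
\]
These probes raise at most $mr_0(1+\log n)e^{2\sqrt L}=nm^{-\eta+o(1)}$ flags in expectation. Both totals are $o(n_2)$, so (b) has probability $o(1)$ by Markov's inequality.

\emph{(c) The index $j$ is listed by time $T$ but is not returned.} Let $p$ be its position. Except with probability at most $1/m$, we have $|z_i|\le2\sqrt L$ for all $i$. On this event every positive test has $p\in A_i$. Also, every test after time $T$ with $p\in A_i$ and $|A_i|\le g_i/(25L)$ is positive, since its mean is at least $5\sqrt L$ in absolute value. Say that such a test \emph{excludes} a position $p'$ if $p'\notin A_i$. It remains to show that every $p'\ne p$ is excluded with high probability.

Condition only on the history up to time $T$, and fix $p'\ne p$. If $i>T$ and $g_i\ge25L$, there is an integer $s\ge0$ with $g_i/(50L)<2^s\le g_i/(25L)$, and $2^s\le n_2/2$. Time $i$ then excludes $p'$ with probability at least
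\[
\frac\eta{\log_2n_2}\cdot\frac{2^s}{n_2}\cdot\frac{n_2-2^s}{n_2-1}
\ge\frac{\eta\,(g_i-25L)}{100\,L\,n_2\log_2n}.
\]
The right side is also a valid lower bound when $g_i<25L$. These events are independent over $i>T$. By (\ref{regime}) and (\ref{split}), their probabilities sum to $\Omega(n/n_2)=\Omega(L^{3/2})$. A union bound over $p'$ shows that (c) has probability at most $1/m+ne^{-\Omega(L^{3/2})}=o(1)$.

Adding the three bounds gives (\ref{ub2}).
\end{proof}

\begin{remark}
The factor $\log\log n$ in Theorem~\ref{t1} appears only when both the onset and the duration are unknown. If $|S|$ is known, cut time into blocks of length $2\lfloor|S|/4\rfloor$. If the onset is known, use consecutive blocks of lengths $2,4,8,\dots$ starting there. In each block that is long enough, run CBS on the first half and score its candidate on the second half, as in Fig.~\ref{fig1}. Either way $S$ contains a block of length at least $|S|/4$. By (\ref{MN}), an SNR of $128\log(1+\frac1{2\delta})$ then gives $\P_e\le\delta+o(1)$.

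The factor is a cost of sensing rather than of decoding. The interval in (\ref{flat}) depends only on the sensing strategy, so (\ref{lb1}) remains true if $S$ and $\mu$ are revealed after the last measurement.
\end{remark}

\begin{remark}
The adaptive lower bounds in \cite{DA,ACD,Castro} concern a constant signal. For one non-zero entry and fixed $\delta$ they require only a constant SNR. The comparison with the zero signal in (\ref{null}) follows \cite{DA,Castro}.

Two studies of time-varying signals are closest to ours. Castro and T\'anczos \cite{CT} detect, by coordinate sampling, a sparse signal that is always present but whose support moves. Gopalan, Lakshminarayanan and Saligrama \cite{GLS} detect a persistent change at an unknown time from adaptive measurements. Their delay bounds match in order as the false alarm rate vanishes, for a fixed finite set of alternatives. We know of no earlier lower bound for the problem studied here that grows with $m$.
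\end{remark}

\begin{remark}
Several ingredients come from other areas. The telescoping argument behind (\ref{flat}) adapts the fact that a bounded sequence has nearly equal adjacent averages at some scale. This is due to Drucker \cite{Drucker} and Feige, Koren and Tennenholtz \cite{FKT}; see also Qiao and Valiant \cite{QV}. Here it is applied to the sensing energy, and the resulting probability of order $1/\log m$ is what produces $\log\log m$.

The reduction of adaptive Gaussian shifts of bounded total energy to a single shift is also known in differential privacy \cite{ST}. The level $2\log(1/q)$ is familiar from the detection of sparse mixtures \cite{Ingster,DJ}, and the need for peaky inputs under unknown gains from wideband fading channels \cite{TT,Verdu}. Screening indices before focusing on the survivors is the principle of distilled sensing \cite{HCN}.
\end{remark}

\begin{remark}
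The results are asymptotic, and we make no claim about the performance of the two algorithms at moderate $n$. The floor $\log^5m$ on $|S|$ has not been optimized. The upper bounds assume that the amplitudes do not react to the sensing vectors.
\end{remark}

\end{document}
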